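# On the almost sure convergence of q-gradient and finite-difference methods for nonsmooth weakly convex semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The q-variants of conjugate gradient methods replace the gradient by coordinate difference quotients, and they have been proposed for nondifferentiable problems. Near a kink, however, these quotients need not be close to any subgradient. We show that the iterates seldom visit such places. The objective is assumed to be semialgebraic and weakly convex. The conjugate parameter is capped below one, and both it and the diminishing step length are multiplied by random scalars from an arbitrarily short interval. Suppose that the ratio of the difference step to the step length tends to zero. Then, from almost every starting point and with probability one, the mean gradient error along a bounded run tends to zero. With step lengths of order $1/k$, every cluster point of such a run is stationary. For $1-q_k$ of order $k^{-\gamma}$ this covers every $\gamma>1$, whereas for $\gamma\le 1$ q-gradient descent fails on the maximum norm from an open set of starting points. For coercive convex piecewise affine functions, forward-difference descent needs no random scalars, provided the ratio of the two steps avoids finitely many values.

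*2020 Mathematics Subject Classification.* Primary 90C56; Secondary 49J52, 65K05, 14P10.

*Keywords.* q-gradient; Finite differences; Conjugate gradient; Nonsmooth optimization; Global convergence.

## 1. Introduction and preliminaries

We study the unconstrained optimization problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ may be nondifferentiable and only its values are available. A conjugate gradient method (CGM) started at $x_1$ takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad d_0=0.\tag{2}$$

Here $g_k$ is a vector of difference quotients at $x_k$. Write $[x]_i$ for the coordinates of $x$ and $e_i$ for the coordinate vectors. Given $q\in(0,2]^n$ and $\omega\in\mathbb R^n$ with $(q_i,\omega_i)\ne(1,0)$ for each $i$, put

$$\Delta_i(x)=(1-q_i)[x]_i-\omega_i,\qquad [G(x)]_i=\frac{f(x)-f\big(x-\Delta_i(x)e_i\big)}{\Delta_i(x)}.\tag{3}$$

This is Hahn's difference operator [14], applied in each coordinate. For $\omega=0$ it is the q-gradient built on Jackson's derivative [15]. For $q=(1,\dots,1)$ it is the ordinary forward or backward difference. We set $[G(x)]_i=0$ where $\Delta_i(x)=0$; almost surely this convention is never used.

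Soterroni, Galski and Ramos [27] and Gouvêa et al. [12] used the q-gradient for global optimization. Mishra et al. [23] gave a q-variant of the Dai–Yuan method. Recently, Fu, Cao, Cao and Du [11] proposed the q-variant of a modified conjugate-descent method (q-MCD), with

$$\beta_k^{q\text{-MCD}}=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Td_{k-1},\ \mu_k|g_k^Td_{k-1}|\}},\qquad q_{k+1,i}=1-\frac{q_{k,i}}{(k+1)^2},\tag{4}$$

where $\mu_k=k^\ell+1$, $\ell>1$ and $q_{1,i}\in(0,1)$. Their stated motive is to relax the differentiability of $f$. Their convergence theorem nevertheless assumes that $f$ is continuously differentiable with a Lipschitz q-gradient. This raises the question whether the quotient (3) can be trusted on a nonsmooth function at all.

There is good reason for doubt. For $f(x)=\|x\|_\infty$ on $\mathbb R^2$ and $q\in(0,1)^2$, the q-gradient vanishes at $(1,1)$, however close $q$ is to $(1,1)$. The error is of order one in a thin layer around the kinks, and minimization methods are drawn towards kinks.

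Earlier work avoids this difficulty by changing the quotient. Gupal [13] and Ermoliev, Norkin and Wets [10] evaluate differences at randomly displaced points. Kiwiel [19] and Lee, Sidford and Vempala [20] do the same, and Nesterov and Spokoiny [24] use random directions. Bagirov, Karasözen and Sezer [3] collect several discrete gradients and solve a minimum-norm problem; see [18] for a recent conjugate variant. Khan and Yuan [17] showed that centered directional derivatives give a subgradient in two variables, a property that does not extend to three. For convex problems there are also geometric methods based on values alone [25], whose oracle complexity is studied in [16]. We know of no convergence theorem, for a comparable class of nonsmooth functions, in which the coordinate quotients are simply taken at the iterate.

The closest results concern exact derivatives. Davis et al. [8] proved convergence of the subgradient method on tame functions, and Bolte et al. [6] allowed uniformly small errors. Bolte and Pauwels [7] and Bianchi, Hachem and Schechtman [4] showed that, for generic step lengths and starting points, the iterates avoid the null set on which the computed derivative is wrong. For difference quotients the errors are not small, and the set on which they occur has positive measure. The iterates can enter it, so we must bound how often they do.

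We prove such a bound for semialgebraic weakly convex $f$. The quotient (3) is left unchanged. We cap $\beta_k$ below one, use step lengths of a prescribed size $a_k$, and multiply $\alpha_k$ and $\beta_k$ by random scalars close to one. Let $h_k$ be the largest difference step at iteration $k$. Then, almost surely, every bounded run satisfies

$$\sum_{j=1}^k\log\Big(1+\frac{a_j}{h_j}\,\|g_j-\nabla f(x_j)\|\Big)=O(k).$$

If $h_k=o(a_k)$, large errors are therefore rare, and convergence follows. In particular, the formulas (4), with these modifications and $a_k=a/k$, minimize every semialgebraic Lipschitz convex function with bounded level sets, almost surely and from almost every starting point.

The argument has three steps. First, an error of order one forces the divergence of $G$ to be of order at least $1/h_k$. Second, such an iteration typically expands volumes of starting points by a factor of order at least $a_k/h_k$, and the random scalars keep the other iterations from undoing this. Third, $k$ iterations of a semialgebraic map fold space at most $C^k$ times, which limits the total expansion. A related estimate of difference errors by the Laplacian, at a random point, appears in [20]. Bounding dynamical growth by algebraic degree goes back to Artin and Mazur [1]; see also Yomdin [29].

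We now recall the facts that will be used. A function $f:\mathbb R^n\to\mathbb R$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. It is then locally Lipschitz. A point $x$ is *stationary* if $0\in\partial f(x)$, where $\partial$ is the Clarke subdifferential. With $\lambda=1/(1+2\rho)$, the Moreau envelope

$$\varphi(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}$$

has a Lipschitz gradient, and $\nabla\varphi(x)\in\partial f(x-\lambda\nabla\varphi(x))$; see [9, 26]. The zeros of $\nabla\varphi$ are the stationary points of $f$, and $\varphi=f$ there. Monotonicity of $\partial f+\rho I$, applied at $x$ and $x-\lambda\nabla\varphi(x)$, gives

$$\nabla f(x)^T\nabla\varphi(x)\ge(1-\lambda\rho)\|\nabla\varphi(x)\|^2\ge\tfrac12\|\nabla\varphi(x)\|^2\tag{5}$$

wherever $f$ is differentiable.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and strict inequalities. A map is semialgebraic if its graph is. Maxima of finitely many polynomials and sums of absolute values of polynomials are examples. We use the following facts.

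- **(F1)** [5] Projections of semialgebraic sets are semialgebraic. Hence so are compositions of semialgebraic maps and Moreau envelopes of semialgebraic functions.
- **(F2)** [5] A semialgebraic map is $C^1$ on an open set whose complement has measure zero. A $C^1$ semialgebraic function has finitely many critical values, since its critical set is a finite union of connected smooth manifolds.
- **(F3)** (Milnor [22]) The common zero set in $\mathbb R^N$ of polynomials of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components.

Sec. 2 states the method and proves the error bound and the convergence theorem. Sec. 3 removes the random scalars for piecewise affine functions. Sec. 4 contains examples showing the need for the main hypotheses, and Sec. 5 concludes. Exact arithmetic is assumed throughout.

## 2. Method frame and convergence analysis

Let $G_k$ and $\Delta_{k,i}$ be given by (3) with parameters $q_k,\omega_k$.

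---

**Algorithm 1** Difference-quotient CGM

**Input:** a point $x_1$; sequences $a_k,q_k,\omega_k,\mu_k$ fixed in advance; a function $B$; a number $\theta\in(0,1)$; a finite set $S\subset(0,1]$.

Set $g_0=d_0=0$. For $k=1,2,\dots$:

1. Compute $g_k=G_k(x_k)$.
2. Draw $\xi_k,\eta_k$ independently and uniformly from $[1-\theta,1]$.
3. Set $\beta_k=\eta_kB(g_k,g_{k-1},d_{k-1},\mu_k)$ and $d_k=-g_k+\beta_kd_{k-1}$.
4. Choose $s_k\in S$ by any rule, and set $\alpha_k=s_k\xi_ka_k$.
5. Set $x_{k+1}=x_k+\alpha_kd_k$.

---

The choice $B=0$, $S=\{1\}$ is q-gradient or finite-difference descent. A larger set $S$ allows backtracking with a bounded number of trials.

**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$ is semialgebraic and $\rho$-weakly convex.*

**Assumption 2.2.** *The sequence $a_k>0$ is nonincreasing, $a_k\to0$ and $\sum a_k=\infty$. The function $B$ is semialgebraic and takes values in $[0,\bar\beta]$, where $\bar\beta<1$.*

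Both assumptions are in force throughout this section. *Almost surely* will mean for Lebesgue-almost every $x_1$ and with probability one. We write

$$h_k=\max_i|\Delta_{k,i}(x_k)|,\qquad J_k=DG_k(x_k),\qquad \varepsilon_k=\|g_k-\nabla f(x_k)\|.$$

Lemma 2.4 will show that $J_k$ and $\varepsilon_k$ are almost surely defined. The first lemma bounds the error of the quotient by its divergence.

**Lemma 2.3.** *Let $U$ be the set of points $x$ such that every $\Delta_i(x)$ is nonzero and $f$ is $C^1$ near $x$ and near each $x-\Delta_i(x)e_i$. Then $U$ is open, its complement has measure zero, $G$ is $C^1$ on $U$, and*

$$\|G(x)-\nabla f(x)\|\le\max_i|\Delta_i(x)|\,\big(\operatorname{tr}DG(x)+2n\rho\big),\qquad x\in U.\tag{6}$$

*Proof.* The map $x\mapsto x^{(i)}=x-\Delta_i(x)e_i$ is an affine bijection, because $q_i>0$, and $\Delta_i$ is a nonzero affine function. The first claims thus follow from (F2).

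Fix $x\in U$, write $G_i=[G(x)]_i$, and put

$$u_i=\frac{\partial_if(x)-G_i}{\Delta_i},\qquad v_i=\frac{G_i-\partial_if(x^{(i)})}{\Delta_i}.$$

Weak convexity gives

$$f(x^{(i)})\ge f(x)-\Delta_i\partial_if(x)-\tfrac\rho2\Delta_i^2,\qquad f(x)\ge f(x^{(i)})+\Delta_i\partial_if(x^{(i)})-\tfrac\rho2\Delta_i^2.$$

These say that $u_i\ge-\rho/2$ and $v_i\ge-\rho/2$. Differentiating (3), we find

$$\partial_iG_i=\frac{\partial_if(x)-q_i\partial_if(x^{(i)})-(1-q_i)G_i}{\Delta_i}=u_i+q_iv_i.$$

Since $q_i\le2$, it follows that $|u_i|\le u_i+\rho\le\partial_iG_i+2\rho$. Now (6) follows from $\|G(x)-\nabla f(x)\|\le\sum_i|\Delta_i||u_i|$. ∎

In the next three lemmas $s_1,s_2,\dots$ are fixed numbers. We denote by $U_k$ the set $U$ belonging to $G_k$, and by $X_k$ the Jacobian matrix of $x_k$ with respect to $x_1$, the random scalars being held fixed.

**Lemma 2.4.** *Almost surely, for every $k$, the map $x_1\mapsto x_k$ is a local $C^1$ diffeomorphism at the starting point, $x_k\in U_k$, and*

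$$X_{k+1}=(I-\alpha_kA_k)X_k,\qquad A_k=J_k-\eta_kN_k,\tag{7}$$

*where $J_k$ and $N_k$ depend only on $x_1$ and on $\xi_j,\eta_j$ with $j<k$.*

*Proof.* Put $m_k=B(g_k,g_{k-1},d_{k-1},\mu_k)d_{k-1}$. By (F1), $x_k$ and $m_k$ are semialgebraic functions of $x_1$ and the earlier random scalars. By (F2) they are $C^1$ near almost every point.

We have $X_1=I$. Suppose that $X_k$ is almost surely invertible. By Fubini's theorem, for almost every value of the random scalars, $x_1\mapsto x_k$ is a local diffeomorphism on an open set of full measure. On that set, preimages of null sets are null. Hence $x_k\in U_k$ almost surely.

Differentiating $x_{k+1}=x_k-\alpha_k(G_k(x_k)-\eta_km_k)$ gives (7) with $N_k=(\partial m_k/\partial x_1)X_k^{-1}$. The matrix $A_k$ does not depend on $\xi_k$, so $I-\alpha_kA_k$ is singular for at most $n$ values of $\xi_k$. Thus $X_{k+1}$ is almost surely invertible, which completes the induction. ∎

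The following lemma limits the total expansion of volume.

**Lemma 2.5.** *There is a constant $C_1$, depending only on $f$ and $B$, with the following property. Fix $k\ge1$ and the values of all the scalars, and let $V$ be the open set on which $x_1\mapsto x_{k+1}$ is a local $C^1$ diffeomorphism. Then*

$$\int_V\frac{|\det X_{k+1}|}{(1+\|x_{k+1}\|)^{n+1}}\,dx_1\le C_1^k.\tag{8}$$

*Proof.* Put $z_j=(x_j,g_{j-1},d_{j-1})$ and $p_j=(q_j,\omega_j,\mu_j,\alpha_j,\eta_j)$. Then $z_{j+1}=T(z_j,p_j)$ for a single semialgebraic map $T$.

In a description of the graph of $T$, replace each inequality $Q>0$ by $t^2Q-1=0$ with a new variable $t$. Replace intersections by sums of squares, and unions by products. This yields a polynomial $P$, of some degree $D$, and an integer $m$ such that

$$z'=T(z,p)\iff P(z,p,z',t)=0\ \text{ for some }t\in\mathbb R^m.$$

For $y\in\mathbb R^n$, the set $F_y$ of starting points with $x_{k+1}=y$ is therefore a projection of the solution set of

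$$P(z_j,p_j,z_{j+1},t_j)=0\quad(1\le j\le k),\qquad g_0=d_0=0,\qquad x_{k+1}=y.$$

This system has at most $(6n+m)k$ unknowns. By (F3), its solution set has at most $(2D)^{(6n+m)k}$ connected components, and so has $F_y$.

Each point of $F_y\cap V$ is isolated in $F_y$, and hence is a component of $F_y$. By the area formula, the integral in (8) is at most $(2D)^{(6n+m)k}\int(1+\|y\|)^{-n-1}dy$. The last integral is finite. ∎

We next show that a large divergence produces a large expansion, except with small probability. Define

$$W_k=\frac{1+a_k|\operatorname{tr}J_k|}{|\det(I-\alpha_kA_k)|}.\tag{9}$$

**Lemma 2.6.** *For any fixed real matrices $J_k$ and $N_k$, the expectation over $\xi_k$ and $\eta_k$ satisfies*

$$\mathbb E\,W_k^{1/(2n)}\le C_2:=25\,\theta^{-1}(\min S)^{-1/2}.$$

*Proof.* Let $\xi$ be uniform on $[1-\theta,1]$, and let $u,v\in\mathbb C$ be not both zero. We claim that

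$$\mathbb E\Big(\frac{|u|+|v|}{|u-\xi v|}\Big)^{1/2}\le5\,\theta^{-1/2}.\tag{10}$$

If $|v|\le|u|/2$, the ratio is at most $3$. Otherwise it is at most $3/|\xi-t|$ with $t=\operatorname{Re}(u/v)$, and $\mathbb E|\xi-t|^{-1/2}\le2\sqrt2\,\theta^{-1/2}$. This proves (10).

Let $\lambda_1,\dots,\lambda_n$ be the complex eigenvalues of $A_k$. Since $1+a_k|\operatorname{tr}A_k|\le\prod_i(1+a_k|\lambda_i|)$, we have

$$W_k\le Y\prod_{i=1}^nZ_i,\qquad Y=\frac{1+a_k|\operatorname{tr}J_k|}{1+a_k|\operatorname{tr}A_k|},\qquad Z_i=\frac{1+a_k|\lambda_i|}{|1-\xi_ks_ka_k\lambda_i|}.$$

First fix $\eta_k$, which fixes $Y$ and the $\lambda_i$. By (10) with $u=1$ and $v=s_ka_k\lambda_i$, we get $\mathbb E Z_i^{1/2}\le5(\theta s_k)^{-1/2}$. The inequality of arithmetic and geometric means gives the same bound for $\mathbb E\prod_iZ_i^{1/(2n)}$.

Now take $u=\operatorname{tr}J_k$ and $v=\operatorname{tr}N_k$. If both vanish, then $Y=1$. Otherwise $\max\{1,Y\}\le(|u|+|v|)/|u-\eta_kv|$. In both cases (10) gives $\mathbb E\,Y^{1/(2n)}\le5\theta^{-1/2}$. Multiplying the two bounds proves the lemma. ∎

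**Theorem 2.7.** *There is a constant $C$ such that, almost surely, for some finite $C'$,*

$$\sum_{j=1}^k\log\Big(1+\frac{a_j\varepsilon_j}{h_j}\Big)\le Ck+(n+1)\log(1+\|x_{k+1}\|)+C'\tag{11}$$

*for all $k$ and all choices of $s_1,\dots,s_k\in S$.*

*Proof.* There are countably many finite sequences in $S$, so Lemma 2.4 holds almost surely for all of them at once. Put

$$\Sigma_1=\sum_{k\ge1}(2|S|C_1)^{-k}\sum_{s\in S^k}\frac{|\det X_{k+1}|}{(1+\|x_{k+1}\|)^{n+1}},$$

$$\Sigma_2=\sum_{k\ge1}(2|S|C_2)^{-k}\sum_{s\in S^k}(W_1\cdots W_k)^{1/(2n)}.$$

By Lemma 2.5, $\mathbb E\int\Sigma_1\,dx_1\le1$. By Lemma 2.6 and successive conditioning, $\mathbb E\,\Sigma_2\le1$ for almost every $x_1$. Thus both series are almost surely finite.

Each term is bounded by the sum of its series. Hence (7) and (9) give, for every $k$ and $s\in S^k$,

$$\begin{aligned}\prod_{j=1}^k(1+a_j|\operatorname{tr}J_j|)&=|\det X_{k+1}|\,W_1\cdots W_k\\&\le\Sigma_1\Sigma_2^{2n}\,(2|S|C_1)^k(2|S|C_2)^{2nk}(1+\|x_{k+1}\|)^{n+1}.\end{aligned}$$

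Finally, Lemma 2.3 gives

$$1+a_j\varepsilon_j/h_j\le(1+2n\rho a_1)(1+a_j|\operatorname{tr}J_j|).$$

Taking logarithms yields (11). ∎

To pass from (11) to convergence, we consider runs with the following property.

**Assumption 2.8.** *We have $h_k=o(a_k)$. Moreover, either $\{x_k\}$ is bounded, or $f$ is Lipschitz continuous and bounded below.*

For such a run, define

$$r_k=\inf_{j\ge k}\frac{a_j}{h_j},\qquad\delta_k=a_k+\frac1{\log(2+r_k)},\qquad\sigma_k=a_k+\frac{ka_k}{\log(2+r_k)}.$$

The sequence $r_k$ is positive, nondecreasing and unbounded, so $\delta_k\to0$. The next lemma is deterministic. It uses the Moreau envelope as in [9], together with a shift of the iterates familiar from momentum methods [21].

**Lemma 2.9.** *Let a run of (2) satisfy $0\le\beta_k\le\bar\beta$ and $\underline s\,a_k\le\alpha_k\le a_k$ for some $\underline s>0$. Suppose that (11) and Assumption 2.8 hold for it. Then there are $c,K>0$ such that, for all $m\ge k\ge1$,*

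$$\sum_{j=1}^k\varepsilon_j\log(2+r_j)\le Kk,\tag{12}$$

$$\varphi(x_{m+1})-\varphi(x_k)\le\sum_{j=k}^ma_j\big(K\delta_j-c\|\nabla\varphi(x_j)\|^2\big)+K\sigma_k.\tag{13}$$

*Proof.* By Assumption 2.8, $g_k$ and $\nabla f(x_k)$ are bounded. So are $d_k$, since $\bar\beta<1$, and $\nabla\varphi(x_k)$, by (5). In particular $\|x_k\|=O(k)$, and the right side of (11) is $O(k)$.

Choose $E\ge1+1/r_1$ with $\varepsilon_j\le E$ for all $j$. Concavity of the logarithm gives

$$\log\Big(1+\frac{a_j\varepsilon_j}{h_j}\Big)\ge\frac{\varepsilon_j}E\log(1+Er_j)\ge\frac{\varepsilon_j}E\log(2+r_j).$$

This proves (12). The weights $w_j=a_j/\log(2+r_j)$ are nonincreasing, so summation by parts in (12) yields

$$\sum_{j=k}^ma_j\varepsilon_j\le K\Big(\sum_{j=k}^{m-1}j(w_j-w_{j+1})+mw_m\Big)=K\Big(kw_k+\sum_{j=k+1}^mw_j\Big).\tag{14}$$

Now put

$$b_k=\alpha_k+\sum_{m>k}\alpha_m\beta_{k+1}\cdots\beta_m,\qquad y_k=x_k+b_k\beta_kd_{k-1}.$$

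Then $\underline s\,a_k\le b_k\le a_k/(1-\bar\beta)$ and $\|y_k-x_k\|=O(a_k)$. Since $b_k=\alpha_k+\beta_{k+1}b_{k+1}$, we obtain

$$y_{k+1}=x_k+b_kd_k=y_k-b_kg_k.$$

The Lipschitz continuity of $\nabla\varphi$ and (5) give

$$\begin{aligned}\varphi(y_{j+1})&\le\varphi(y_j)-b_j\nabla\varphi(y_j)^Tg_j+O(a_j^2)\\&\le\varphi(y_j)-\tfrac12\underline s\,a_j\|\nabla\varphi(x_j)\|^2+O(a_j^2+a_j\varepsilon_j).\end{aligned}$$

Sum this from $k$ to $m$, apply (14), and use $|\varphi(y_j)-\varphi(x_j)|=O(a_j)$ at the two ends. After enlarging $K$, this is (13). ∎

**Theorem 2.10.** *Let Assumptions 2.1 and 2.2 hold. Almost surely, every run of Algorithm 1 that satisfies Assumption 2.8 has the following properties.*

*(i) The mean error $k^{-1}\sum_{j\le k}\varepsilon_j$ tends to zero, and*

$$\sum_{j=1}^ka_j\|\nabla\varphi(x_j)\|^2=O\Big(1+\sum_{j=1}^ka_j\delta_j\Big).\tag{15}$$

*In particular, $\liminf_{k\to\infty}\|\nabla\varphi(x_k)\|=0$.*

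*(ii) If the run is bounded and*

$$ka_k=o(\log r_k),\tag{16}$$

*then $f(x_k)$ converges and every cluster point of $\{x_k\}$ is stationary.*

*(iii) If (16) holds and $f$ is convex and Lipschitz with bounded level sets, then the run is bounded and $\operatorname{dist}(x_k,\operatorname{argmin}f)\to0$.*

*Condition (16) holds automatically when $a_k=O(1/k)$.*

*Proof.* By Theorem 2.7, Lemma 2.9 applies with $\underline s=(1-\theta)\min S$.

(i) The first claim follows from (12), since $r_j\to\infty$. The values $\varphi(x_k)$ are bounded below, so (13), started at index $1$, gives (15). The right side of (15) is $o(\sum_{j\le k}a_j)$, which gives the last claim.

Assume (16) from now on, so that $\sigma_k\to0$. We first prove an auxiliary statement.

*Claim. Let $u<v$ and $\tau>0$, and suppose that $\|\nabla\varphi(x_j)\|\ge\tau$ whenever $\varphi(x_j)\in[u,v]$. If $\liminf\varphi(x_k)<u$, then $\limsup\varphi(x_k)\le v$.*

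Suppose not. The increments of $\varphi(x_k)$ tend to zero. Hence there are arbitrarily large $k\le m$ with

$$\varphi(x_{k-1})<u,\qquad\varphi(x_j)\in[u,v]\ \ (k\le j\le m),\qquad\varphi(x_{m+1})>v.$$

For such indices the left side of (13) is at least $v-u-o(1)$. The right side is at most $K\sigma_k$ once $K\delta_k\le c\tau^2$. This contradiction proves the claim.

(ii) Suppose that the bounded sequence $\varphi(x_k)$ does not converge. By (F2), there is an interval $[u,v]$ with $u<v$, strictly between its lower and upper limits, that contains no critical value of $\varphi$. By compactness the claim applies to it, which is a contradiction. So $\varphi(x_k)$ converges.

Suppose next that $\|\nabla\varphi(x_k)\|\ge2\tau>0$ for infinitely many $k$. There is $M$ with $\|\nabla\varphi(x_{j+1})-\nabla\varphi(x_j)\|\le Ma_j$ for all $j$. For such a $k$, let $m$ be the first index with $\sum_{j=k}^ma_j\ge\tau/M$. Then $\|\nabla\varphi(x_j)\|\ge\tau$ for $k\le j\le m$. For large $k$, (13) gives

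$$\varphi(x_{m+1})-\varphi(x_k)\le-\frac{c\tau^3}{2M}+K\sigma_k.$$

This contradicts the convergence of $\varphi(x_k)$. Hence $\nabla\varphi(x_k)\to0$, and every cluster point is stationary. Since $f=\varphi$ at these points, $f(x_k)$ converges as well.

(iii) Here $\varphi$ is convex with bounded level sets, so $\|\nabla\varphi\|$ is bounded away from zero outside a ball. By (i), $\liminf\varphi(x_k)$ is finite. Choose $u$ larger than this number and put $v=u+1$. The set $\varphi^{-1}([u,v])$ is compact and contains no minimizer, so the claim gives $\limsup\varphi(x_k)\le v$. Thus the run is bounded, and (ii) applies. ∎

We can now return to the method of [11].

**Corollary 2.11.** *Let $f$ satisfy Assumption 2.1. In Algorithm 1 take $\omega_k=0$, $a_k=a/k$ with $a>0$, and $0<|1-q_{k,i}|=O(k^{-\gamma})$ with $\gamma>1$. The schedule in (4) is such a choice, with $\gamma=2$. Let $B$ be as in Assumption 2.2, for instance*

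$$B=\min\{\bar\beta,\beta_k^{q\text{-MCD}}\},$$

*with $B=0$ when the denominator in (4) vanishes. Then, almost surely, every cluster point of a bounded run is stationary. If $f$ is convex and Lipschitz with bounded level sets, then almost surely $\operatorname{dist}(x_k,\operatorname{argmin}f)\to0$.*

*Proof.* If the run is bounded or $f$ is Lipschitz, then $\|x_k\|=O(\log(k+1))$. Hence $h_k=O(k^{-\gamma}\log(k+1))=o(a_k)$, and Theorem 2.10 applies. ∎

**Remark 2.12.** Take $a_k=k^{-1/2}$ and consider a bounded run. If $h_k=O(k^{-2})$, then (15) gives $\min_{j\le k}\|\nabla\varphi(x_j)\|^2=O(1/\log k)$. If $h_k$ decreases geometrically, it gives $O(k^{-1/2}\log k)$, the usual bound for the exact subgradient method with these steps [9]. Condition (16) also holds in the second case.

**Remark 2.13.** The results of this section hold for central differences. Indeed, (6) is preserved when two fields of the form (3) are averaged and the larger difference step is used.

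When $B=0$, they also hold for weakly convex functions definable in an o-minimal structure, which allows exponentials and logarithms. Facts (F1) and (F2) remain valid there [28]. Each step is then a map of $x_k$ alone, belonging to one definable family. Its fibers have a uniformly bounded number of isolated points [28], and multiplying these bounds replaces the use of (F3) in Lemma 2.5.

## 3. A variant without random scalars

The random scalars are needed only to keep $I-\alpha_kA_k$ away from singular matrices. For piecewise affine functions this happens by itself. Consider the deterministic iteration

$$x_{k+1}=x_k-a_k\sum_{i=1}^n\frac{f(x_k+h_ke_i)-f(x_k)}{h_k}\,e_i,\qquad h_k>0.\tag{17}$$

**Theorem 3.1.** *Let $f$ be a maximum of finitely many affine functions, with bounded level sets. There is a finite set $\mathcal E\subset(0,\infty)$, depending only on $f$, with the following property. Let $a_k$ be as in Assumption 2.2, let $h_k=o(a_k)$, let (16) hold, and let $a_k/h_k\notin\mathcal E$ for all $k$. Then (17) satisfies $\operatorname{dist}(x_k,\operatorname{argmin}f)\to0$ for almost every $x_1$.*

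*Proof.* On $U_k$ we have $DG_k=M/h_k$, where each row of $M$ is the difference of the gradients of two affine pieces. There are finitely many such matrices $M$. Let $\mathcal E$ consist of the reciprocals of their positive eigenvalues.

Put $t_k=a_k/h_k$. Then $I-a_kJ_k=I-t_kM$ is invertible. The induction in Lemma 2.4 therefore works for almost every $x_1$, with $A_k=J_k$ and $\alpha_k=a_k$. Moreover,

$$W_k\le\max_M\prod_{i=1}^n\frac{1+t_k|\lambda_i(M)|}{|1-t_k\lambda_i(M)|}.$$

The right side is finite for each $k$ and tends to $1$, since $t_k\to\infty$. So $W_k$ is bounded. This replaces Lemma 2.6 in the proof of Theorem 2.7, while Lemma 2.5 is unchanged. Hence (11) holds for almost every $x_1$. Lemma 2.9 and the proof of Theorem 2.10(iii) now give the conclusion. ∎

For example, $a_k=a/k$ and $h_k=k^{-2}$ are admissible for all but countably many $a>0$.

## 4. Examples

The examples below show that the main hypotheses cannot simply be dropped. In all of them $n=2$ and $x=(u,v)$. In the first three, $\omega_k=0$ and both components of $q_k$ equal a number in $(0,1)$, also written $q_k$.

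**Example 4.1** (Starting points and Wolfe steps). Let $f(x)=\|x\|_\infty$. For $u\ge v>0$,

$$G_k(u,v)=\Big(\min\Big\{1,\frac{u-v}{(1-q_k)u}\Big\},\ 0\Big).\tag{18}$$

A run started at $(v,v)$ never moves, although this point is not a minimizer. So some starting points must be excluded.

Now let $q_1u>v>0$. Then $g_1=(1,0)$, and the step $\alpha_1=u-v$ leads to $(v,v)$. There $f=f(x_1)+\alpha_1g_1^Td_1$ and the q-gradient is zero. This step therefore satisfies both the standard and the strong q-Wolfe conditions of [11]. Consequently the q-MCD algorithm as stated there can stop at a nonminimizer from every point of an open set. The theorem of [11] is not contradicted, since $f$ is not differentiable. Wolfe steps can fail on nonsmooth convex functions even with exact gradients [2].

**Example 4.2** (The threshold $h_k=o(a_k)$). Keep $f(x)=\|x\|_\infty$, take $B=0$, and suppose that $a_k\le c(1-q_k)$ for some $c>0$ and all $k$. At a point with $u>v>c$, formula (18) shows that $v$ is unchanged and that $u$ decreases by at most

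$$\frac{a_k(u-v)}{(1-q_k)u}\le\frac cu\,(u-v)<u-v.$$

Thus every run started in the open set $\{u>v>c\}$ is bounded and has $f(x_k)>c$ for all $k$, whatever the random scalars are.

Together with Corollary 2.11, this gives an exact threshold. Let $a_k=a/k$ and let $1-q_k$ be of order $k^{-\gamma}$. Then Algorithm 1 with $B=0$ almost surely minimizes every semialgebraic Lipschitz convex function with bounded level sets if and only if $\gamma>1$.

**Example 4.3** (The random scalars). Let $B=0$, and let the step lengths $\alpha_k$ be any prescribed positive numbers. Put

$$\kappa=\frac2{(1+q_1)\alpha_1},\qquad p=\frac{1+q_1}2\,(1,1),\qquad f(x)=\max\Big\{\|x\|_\infty,\ \frac\kappa2\|x-p\|^2-c\Big\}.$$

Choose $c$ so large that the quadratic is nonpositive on $[0,1]^2$. The function $f$ is convex and semialgebraic.

If $x_1$ has nonzero coordinates and a sufficiently large norm, the quadratic is active at all three evaluation points. Then $g_1=\kappa\big(\frac{1+q_1}2x_1-p\big)$, so $x_2=(1,1)$. By (18) the run stays there, although $f(1,1)=1>0=f(0)$. Hence Theorem 3.1 has no counterpart for the q-gradient that is valid for all convex semialgebraic functions and a fixed sequence of step lengths.

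**Example 4.4** (Weak convexity). Put $t=(u+v)/2$ and $z=u-v$, and consider the locally Lipschitz semialgebraic function

$$f=-\frac t4+z^2+\psi,\qquad\psi=\max\big\{0,\ \max\{t,0\}^4-|z|\big\}.$$

Near the origin, the derivative of $f$ along $(1,1)$ is close to $-1/4$. So the origin is not stationary.

Write $\nu=k+24$. Apply Algorithm 1 with $B=0$, $S=\{1\}$, $\theta=1/2$, $a_k=1/\nu$ and backward differences of length $h_k=\nu^{-2}$. Put $\ell_k=(h_k/2)^{1/4}$, so that $\ell_k\le1/5$. We show that the conditions

$$|z_k|\le h_k/8,\qquad t_k\le\ell_k\tag{19}$$

pass from $k$ to $k+1$.

Under (19), $\psi$ vanishes at both displaced evaluation points, where $|z|\ge7h_k/8$. A direct computation then gives

$$z_{k+1}=(1-4\alpha_k)z_k,\qquad t_{k+1}=t_k+\alpha_k\Big(\frac18+h_k-\frac{\psi(x_k)}{h_k}\Big).$$

Since $0\le1-4\alpha_k\le1-2/\nu\le h_{k+1}/h_k$, the first condition is preserved.

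For fixed $z_k$, the value $t_{k+1}$ is nondecreasing in $t_k\le\ell_k$, because $4\alpha_k\ell_k^3/h_k\le2/(\nu\ell_k)<1$. At $t_k=\ell_k$ we have $\psi\ge3h_k/8$. Therefore

$$t_{k+1}\le\ell_k-\frac1{10\nu}\le\ell_k\Big(1-\frac1{2\nu}\Big)\le\ell_{k+1},$$

and the second condition is preserved too.

Finally, $t_{k+1}\ge t_k+\alpha_k/8$ when $t_k\le0$, and $t_{k+1}\ge-\alpha_k/2$ when $t_k>0$. Hence $\liminf t_k\ge0$, and (19) gives $x_k\to0$. All runs from an open set of starting points thus converge to a nonstationary point. Every hypothesis of Theorem 2.10(ii) holds except weak convexity.

## 5. Conclusions

Coordinate difference quotients taken at the iterate suffice to reach stationary points of semialgebraic weakly convex functions, along bounded runs and under the step conditions of Theorem 2.10. The key requirement is that the difference step be asymptotically smaller than the step length. The places where the quotients are wrong then repel the iterates, and algebraic degree limits how often they can be visited. The q-schedule of [11] meets this requirement with steps of order $1/k$. The Wolfe search of [11] has to be replaced, and our proof also uses a cap on $\beta_k$ and the two random scalars.

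Three questions remain open. We do not know whether the result extends to all convex functions, whether (16) can be omitted from Theorem 2.10(ii), or whether the logarithmic rate in Remark 2.12 is sharp.
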